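# A Short Proof that Ancestral Instruments Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional instrumental variable (IV) identifies a causal effect in a linear model once suitable covariates are held fixed. Van der Zander, Textor and Liśkiewicz proved that a causal diagram with a conditional IV also has an *ancestral* IV, whose covariates are all ancestors of the instrument or the outcome. We give a short proof of this theorem. Take the last covariate that is not such an ancestor: either it can be dropped, or it can replace the instrument. Hence an IV with the fewest covariates is ancestral. The argument applies both to d-connection and to the actual correlations of a fixed model, without assuming faithfulness. It also simplifies the search for an IV, since it is enough to test each candidate against one explicit covariate set.

## 1 Introduction

When a cause $X$ and its effect $Y$ share a hidden cause, regressing $Y$ on $X$ does not generally recover the coefficient of $X\to Y$. In a linear model, the coefficient may still be available as a ratio $\sigma_{YZ\cdot\mathbf W}/\sigma_{XZ\cdot\mathbf W}$ of partial covariances. Here $Z$ is a *conditional instrument* and $\mathbf W$ is a set of covariates [Brito and Pearl, 2002; Pearl, 2009].

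Some conditional instruments work in a roundabout way. Consider the following directed acyclic graph (DAG), in which $L_1$ and $L_2$ are latent.

$$Z\to T\leftarrow L_1\to X\to Y,\qquad X\leftarrow L_2\to Y$$

*Figure 1: $Z$ is an instrument given $T$, while $T$ is an instrument on its own.*

The covariate $T$ is an ancestor of neither $Y$ nor $Z$, and its only role is to make $Z$ informative about $X$. But it plays this role only because it is itself an instrument.

Can such covariates always be avoided? The main theorem of van der Zander *et al.* [2015, Theorem 3.4] says that they can, and it leads to a polynomial-time search for instruments. Their proof minimizes the number of colliders on a path from $X$ to $Z$, and then minimizes $\mathbf W$. It treats the covariates that open this path separately from the others, and shows that each is an ancestor of $Y$, of $Z$, or of another covariate.

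We keep one idea of that proof, namely that a covariate can take over as the instrument. We minimize only $|\mathbf W|$ and inspect only one covariate, so no path from $X$ to $Z$ has to be analyzed. What remains is two elementary properties of d-separation and the recursion for partial covariances.

Section 2 fixes notation, and Section 3 proves the theorem. Section 4, which the proof does not need, derives the algorithmic consequences.

## 2 Background

Sets are written in bold, and a node also stands for its singleton. Let $\mathcal G$ be a DAG with $n$ nodes, $m$ edges, a set $\mathbf M$ of measured nodes, and an edge $X\to Y$. Deleting this edge gives $\mathcal G_c$. **All graphical notions below refer to $\mathcal G_c$.** The ancestors $An(\mathbf S)$ and descendants $De(\mathbf S)$ include $\mathbf S$ itself. We fix a topological order, with parents before children, and the *last* node of a set is meant in this order.

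A *walk* follows edges in either direction and may repeat nodes and edges. An inner occurrence of $V$ is a *collider* if it has the form $\to V\leftarrow$, and a *non-collider* otherwise. A walk between two nodes outside $\mathbf W$ is *$\mathbf W$-open* if all its colliders and none of its non-colliders are in $\mathbf W$. We say that $\mathbf W$ *connects* the two nodes if such a walk exists, and *separates* them otherwise. This is the standard walk form of d-separation [Shachter, 1998].[^1] Directly from the definition we have:

**(C)** Let $A,B,T\notin\mathbf U$ be distinct, and let a walk from $A$ to $B$ be open for one of the sets $\mathbf U$ and $\mathbf U\cup T$. If it avoids $T$, it is open for both. Otherwise, cutting it at its first and last visits to $T$ gives $\mathbf U$-open walks from $A$ to $T$ and from $T$ to $B$.

In a *linear model* on $\mathcal G$, each variable is a linear function of its parents in $\mathcal G$ plus an error. The errors are uncorrelated and have positive finite variances. The partial covariance $\sigma_{AB\cdot\mathbf U}$ is the covariance of the residuals of $A$ and $B$ after linear regression on $\mathbf U$. Regressing on one more variable gives the usual recursion

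$$\sigma_{AB\cdot\mathbf U\cup T}=\sigma_{AB\cdot\mathbf U}-\frac{\sigma_{AT\cdot\mathbf U}\,\sigma_{TB\cdot\mathbf U}}{\sigma_{TT\cdot\mathbf U}}.\tag{1}$$

In any linear model, d-separation in its DAG implies zero partial covariance [Pearl, 2009, Section 5.2]. Setting the coefficient of $X\to Y$ to zero gives a model on $\mathcal G_c$ and changes no variable outside $De(Y)$. So for $A$, $B$ and $\mathbf U$ outside $De(Y)$,

$$\sigma_{AB\cdot\mathbf U}\neq0\quad\Longrightarrow\quad\mathbf U\text{ connects }A\text{ and }B.\tag{2}$$

[^1]: The path form asks for a path with all colliders in $An(\mathbf W)$ and no non-collider in $\mathbf W$. Such a path becomes an open walk if, at each collider, we go down a shortest directed path to $\mathbf W$ and back. Conversely, a shortest walk with these two properties is a path, because deleting the part between two occurrences of a node $D$ preserves them. If $D$ becomes a non-collider, one of the two occurrences already was one. If it becomes a collider, then by acyclicity the arrows from its first occurrence led to a collider, so $D\in An(\mathbf W)$.

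## 3 From Conditional to Ancestral Instruments

Instruments and covariates are drawn from the set

$$\mathbf R=\mathbf M\setminus(X\cup De(Y)).$$

**Definition 3.1** (Conditional Instrument [Pearl, 2009; van der Zander *et al.*, 2015]). *A set $\mathbf W\subseteq\mathbf R\setminus Z$* instrumentalizes *a node $Z\in\mathbf R$ if*

*(a) $\sigma_{XZ\cdot\mathbf W}\ne0$, and*

*(b) $\mathbf W$ separates $Z$ from $Y$.*

*In this case $Z$ is a* conditional instrument *relative to $X\to Y$.*

As usual, the instrument is a measured variable other than $X$, and the covariates are measured non-descendants of $Y$. Using $\mathbf R$ imposes nothing further: $X\in\mathbf W$ would violate (a), and $Z\in De(Y)$ would violate (b).

Condition (a) concerns a fixed linear model. When only the diagram is given, it is replaced by

*(a′) $\mathbf W$ connects $X$ and $Z$.*

We call these the *statistical* and the *graphical* version of the definition.

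**Definition 3.2** (Ancestral Instrument [van der Zander *et al.*, 2015]). *$Z$ is an* ancestral instrument *if some $\mathbf W\subseteq An(Y\cup Z)$ instrumentalizes it.*

Ancestors in $\mathcal G_c$ are also ancestors in $\mathcal G$, so our convention gives the stricter reading of this definition.

We need two properties of separation. Both are classical: for the first see Lauritzen *et al.* [1990] and Tian *et al.* [1998], and the second is the *weak transitivity* of Pearl [1988].

**Lemma 3.3.** *If $\mathbf W$ separates $Z$ from $Y$ and $T$ is the last node of $\mathbf W\setminus An(Y\cup Z)$, then $\mathbf U=\mathbf W\setminus T$ also separates them.*

*Proof.* We have $T\notin An(\mathbf U\cup Y\cup Z)$, since a descendant of $T$ in $\mathbf U$ would be a later node of $\mathbf W\setminus An(Y\cup Z)$. Every node on a $\mathbf U$-open walk from $Y$ to $Z$ lies in $An(\mathbf U\cup Y\cup Z)$, since following the arrows along the walk leads to a collider or an end. Such a walk would therefore avoid $T$ and be $\mathbf W$-open. □

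**Lemma 3.4.** *Let $T\notin\mathbf U$. If both $\mathbf U$ and $\mathbf U\cup T$ separate $Z$ from $Y$, then $\mathbf U$ separates $T$ from $Y$ or from $Z$.*

*Proof.* Otherwise, take $\mathbf U$-open walks from $Y$ and from $Z$ to $T$, stop each at its first visit to $T$, and join them. The result is $(\mathbf U\cup T)$-open if $T$ is a collider on it, and $\mathbf U$-open if not. □

**Theorem 3.5.** *In both the statistical and the graphical version, a conditional instrument relative to $X\to Y$ exists if and only if an ancestral one exists. In fact, among all pairs $(Z,\mathbf W)$ such that $\mathbf W$ instrumentalizes $Z$, every pair with minimum $|\mathbf W|$ satisfies $\mathbf W\subseteq An(Y\cup Z)$.*

*Proof.* Ancestral instruments are conditional instruments, so it suffices to prove the second claim. Suppose it fails for a minimum pair $(Z,\mathbf W)$. Let $T$ be the last node of $\mathbf W\setminus An(Y\cup Z)$, and let $\mathbf U=\mathbf W\setminus T$.

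By Lemma 3.3, $\mathbf U$ separates $Z$ from $Y$. By minimality, $(Z,\mathbf U)$ must then violate (a), respectively (a′).

- In the statistical version, $\sigma_{XZ\cdot\mathbf U}=0\ne\sigma_{XZ\cdot\mathbf W}$. So (1) gives $\sigma_{XT\cdot\mathbf U}\ne0$ and $\sigma_{TZ\cdot\mathbf U}\ne0$, and by (2), $\mathbf U$ connects $T$ and $Z$.
- In the graphical version, some walk from $X$ to $Z$ is $\mathbf W$-open but not $\mathbf U$-open. So by (C), $\mathbf U$ connects $T$ to both $X$ and $Z$.

Thus $(T,\mathbf U)$ satisfies (a), respectively (a′). Since $\mathbf U$ connects $T$ and $Z$, Lemma 3.4 shows that it separates $T$ from $Y$. Hence $\mathbf U$ instrumentalizes $T$, contradicting minimality. □

In Fig. 1, the step of this proof turns the pair $(Z,\{T\})$ into $(T,\emptyset)$.

## 4 Finding Instruments

The input is now the diagram alone, so we use the graphical version. For $Z\in\mathbf R$, the largest ancestral covariate set is

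$$\mathbf W_Z=(\mathbf R\cap An(Y\cup Z))\setminus Z.$$

Sets of this form are the standard separators for ancestral graphs [Richardson and Spirtes, 2002]. Cheng *et al.* [2022] use a similar set for a given ancestral IV that is a parent of $X$ or shares a latent parent with it, assuming that all covariates precede treatment. We show that in every DAG, the sets $\mathbf W_Z$ are the only ones a search has to try.

### 4.1 Conditioning on All Ancestors

We start with a standard rerouting argument.

**Lemma 4.1.** *Let $Z\in\mathbf R$, $\mathbf U\subseteq\mathbf R\setminus Z$ and $A\in\{X,Y\}$. If a walk from $A$ to $Z$ has all colliders in $An(\mathbf U\cup Y\cup Z)$ and no non-collider in $\mathbf U$, then $\mathbf U$ connects $Z$ to $A$ or to $Y$. In particular, if $\mathbf U$ separates $Z$ from $Y$, it still does so after nodes of $\mathbf W_Z$ are added.*

*Proof.* Take a collider $C\notin\mathbf U$ and a shortest directed path $\rho$ from $C$ to $\mathbf U\cup Y\cup Z$. If $\rho$ ends in $\mathbf U$, insert $\rho$ and its reverse at $C$. If it ends in $Z$, replace the part after $C$ by $\rho$. If it ends in $Y$, replace the part before $C$ by the reverse of $\rho$. Each step preserves the conditions on colliders and non-colliders and lowers the number of colliders outside $\mathbf U$, so we arrive at a $\mathbf U$-open walk.

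For the last claim, apply this with $A=Y$ to a walk that is open for the enlarged set. □

**Theorem 4.2.** *If a conditional instrument exists, then $\mathbf W_Z$ instrumentalizes $Z$ for some $Z\in\mathbf R$.*

*Proof.* Consider triples $(Z,\mathbf W,\pi)$ where $\mathbf W$ instrumentalizes $Z$ and $\pi$ is a $\mathbf W$-open walk from $X$ to $Z$. Choose one with $\pi$ shortest and, subject to this, with $\mathbf W$ differing from $\mathbf W_Z$ in the fewest nodes.

Suppose $\mathbf W\ne\mathbf W_Z$. If $\mathbf W\not\subseteq\mathbf W_Z$, delete the last node $T$ of $\mathbf W\setminus An(Y\cup Z)$. Otherwise, add any node $T\in\mathbf W_Z\setminus\mathbf W$. By Lemma 3.3 or Lemma 4.1, the new set separates $Z$ from $Y$. So with $\mathbf U=\mathbf W\setminus T$, both $\mathbf U$ and $\mathbf U\cup T$ separate them.

The new set is closer to $\mathbf W_Z$, so $\pi$ is not open for it. By (C), $\mathbf U$ connects $T$ to $Z$, and it connects $X$ to $T$ by a walk shorter than $\pi$. By Lemma 3.4, $\mathbf U$ instrumentalizes $T$, contradicting the choice of $\pi$. □

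This gives the following algorithm.

> **function** FIND-INSTRUMENT($\mathcal G,X,Y$)
> &emsp;**for each** $Z\in\mathbf R$ **do**
> &emsp;&emsp;**if** $\mathbf W_Z$ separates $Z$ from $Y$ but not from $X$ in $\mathcal G_c$ **then return** $(Z,\mathbf W_Z)$
> &emsp;**return** $\bot$

**Corollary 4.3.** *In time $\mathcal O(n(n+m))$,* FIND-INSTRUMENT *returns an ancestral instrument with its covariates if any conditional instrument exists, and $\bot$ otherwise.*

*Proof.* The test is exactly (a′) and (b), and Theorem 4.2 gives completeness. Each round computes one ancestor set and runs two searches for open walks. Such a search takes time $\mathcal O(n+m)$, since its state is only the current node and the direction of arrival [Shachter, 1998]. □

This implies Corollary 4.5 of van der Zander *et al.* [2015], whose bound is $\mathcal O(n^2m)$. It matches the running time that Wienöbst *et al.* [2025] obtain with nearest separators.

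### 4.2 Instrumentalizing a Given Variable

If $Z$ is prescribed, $\mathbf W_Z$ may be too large. For instance, it blocks $Z\leftarrow V\to X$ when $V$ is measured. The known remedy is a separator close to $Y$ [van der Zander *et al.*, 2015, Theorem 4.3], which can be found in linear time [van der Zander and Liśkiewicz, 2020]. Lemma 4.1 justifies this as well. Let

$$\mathbf B=\{V\in\mathbf W_Z:\ \mathbf W_Z\setminus V\text{ connects }Y\text{ and }V\}.$$

**Theorem 4.4.** *$Z\in\mathbf R$ is an ancestral instrument if and only if $\mathbf B$ instrumentalizes it. This can be decided in time $\mathcal O(n+m)$.*

*Proof.* One direction holds because $\mathbf B\subseteq\mathbf W_Z$. For the other, let $\mathbf W\subseteq\mathbf W_Z$ instrumentalize $Z$. By Lemma 4.1, $\mathbf W_Z$ separates $Z$ from $Y$. A $\mathbf B$-open walk from $Y$ to $Z$ would thus have to meet $\mathbf W_Z\setminus\mathbf B$, but the first such node would satisfy the definition of $\mathbf B$. So $\mathbf B$ satisfies (b).

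Let $\pi$ be a $\mathbf W$-open walk from $X$ to $Z$, and suppose it has a non-collider $V\in\mathbf B$. Then $V\notin\mathbf W$. Follow a $(\mathbf W_Z\setminus V)$-open walk from $Y$ to $V$ and continue along $\pi$ to $Z$. This walk has all colliders in $\mathbf W_Z$ and no non-collider in $\mathbf W$, so by Lemma 4.1 it contradicts (b) for $\mathbf W$.

Hence Lemma 4.1 applies to $\pi$ and $\mathbf B$, and $\mathbf B$ connects $Z$ to $X$ or to $Y$. The latter has been excluded, so (a′) holds. Finally, $\mathbf B$ consists of the nodes of $\mathbf W_Z$ reached by one search from $Y$ given $\mathbf W_Z$, and two more searches test it. □

## 5 Discussion

Ancestral instruments suffice because deleting a single covariate can destroy an instrument's relevance, while preserving its separation from $Y$, only if that covariate is an instrument itself. This observation replaces the collider count and the classification of covariates in the original proof.

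It also gives somewhat more. The original proof exhibits an open path between $X$ and the new instrument, which guarantees a correlation only for generic parameters. Equation (1) gives the correlation in the model at hand. Moreover, Theorem 3.5 shows that restricting to ancestral instruments never increases the number of covariates needed.

Conditional instruments are treated further by van der Zander [2020], and Wienöbst *et al.* [2025] extend the existence theorem to total effects in mixed graphs. Our step-by-step comparison is with the 2015 proof, as we have not examined the proofs in those two works. Moving a variable from the covariates to the instruments also appears in Henckel *et al.* [2022], where the aim is to reduce variance.

The freedom to change the instrument is essential in Theorem 3.5, as Fig. 1 shows. Deciding whether a prescribed variable can be instrumentalized by arbitrary covariates is NP-complete [van der Zander *et al.*, 2015, Theorem 4.6]. That separate result is neither used nor reproved here.

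## References

[Brito and Pearl, 2002] Carlos Brito and Judea Pearl. Generalized instrumental variables. In *Proceedings of UAI*, pages 85–93, 2002.

[Cheng *et al.*, 2022] Debo Cheng, Jiuyong Li, Lin Liu, Jiji Zhang, Thuc Duy Le, and Jixue Liu. Ancestral instrument method for causal inference without complete knowledge. In *Proceedings of IJCAI*, 2022. arXiv:2201.03810.

[Henckel *et al.*, 2022] Leonard Henckel, Martin Buttenschön, and Marloes H. Maathuis. Graphical tools for selecting conditional instrumental sets. arXiv:2208.03697, 2022.

[Lauritzen *et al.*, 1990] Steffen L. Lauritzen, A. Philip Dawid, Birgitte N. Larsen, and Hanns-Georg Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

[Pearl, 1988] Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Pearl, 2009] Judea Pearl. *Causality*. Cambridge University Press, second edition, 2009.

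[Richardson and Spirtes, 2002] Thomas Richardson and Peter Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[Shachter, 1998] Ross D. Shachter. Bayes-Ball: The rational pastime. In *Proceedings of UAI*, pages 480–487, 1998.

[Tian *et al.*, 1998] Jin Tian, Azaria Paz, and Judea Pearl. Finding minimal d-separators. Technical Report R-254, University of California, Los Angeles, 1998.

[van der Zander, 2020] Benito van der Zander. *Algorithmics of Identifying Causal Effects in Graphical Models*. PhD thesis, University of Lübeck, 2020.

[van der Zander and Liśkiewicz, 2020] Benito van der Zander and Maciej Liśkiewicz. Finding minimal d-separators in linear time and applications. In *Proceedings of the 35th UAI*, PMLR 115, pages 637–647, 2020.

[van der Zander *et al.*, 2015] Benito van der Zander, Johannes Textor, and Maciej Liśkiewicz. Efficiently finding conditional instruments for causal inference. In *Proceedings of IJCAI*, pages 3243–3249, 2015.

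[Wienöbst *et al.*, 2025] Marcel Wienöbst, Sebastian Weichwald, and Leonard Henckel. Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758, 2025.
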